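\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\pe}{pDCA$_{\mathrm e}$}
\newcommand{\pd}{pBBDCA$_{\mathrm{de}}$}

\title{A Cube-Root Law for the Proximal DC Algorithm\\ with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much extrapolation accelerates the proximal
difference-of-convex (DC) algorithm. Let $L$ and $\ell\le L$ bound the
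curvatures of the smooth convex term and of the concave term, and let $\Delta$
be the initial gap. For a constant extrapolation weight $\beta$ and
$N\ge(L/\ell)^{2/3}$ iterations, the smallest squared stationarity residual has
exact worst-case order
\[
 \frac{L\Delta}{N}\min\Big\{1,\ (1-\beta)+\frac{\ell}{L(1-\beta)^2}\Big\}.
\]
The choice $1-\beta=(\ell/L)^{1/3}$ therefore lowers the complexity from
$L\Delta/\varepsilon^2$ to $L^{2/3}\ell^{1/3}\Delta/\varepsilon^2$. No
nondecreasing sequence of weights does better. For the sum of the squared
gradient norms along the trajectory, the cube root is a barrier for every
deterministic first-order method, and constant extrapolation is minimax optimal.
For the best iterate, decreasing weights overcome the barrier. With
Barzilai--Borwein parameters they attain the optimal order
$\sqrt{L\ell}\,\Delta/\varepsilon^2$ without knowledge of $L$ or $\ell$.
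\end{abstract}

\paragraph{MSCodes.} 65K05, 68Q25, 90C26, 90C30, 90C60

\section{Introduction}\label{sec:intro}
Consider the DC program
\begin{equation}\label{eq:problem}
 \min_{x\in X}E(x)=f(x)+g_1(x)-g_2(x)
\end{equation}
on a Euclidean space $X$. All three terms are convex, $\nabla f$ is
$L$-Lipschitz, $\nabla g_2$ is $\ell$-Lipschitz, and $g_1$ may be nonsmooth. In
sparse regression and phase-field models, $\ell$ is set by a penalty while $L$
grows with the data, so the case $\ell\ll L$ is of particular interest. We
measure stationarity by
\[
 r(x)=\dist\big(0,\nabla f(x)+\partial g_1(x)-\nabla g_2(x)\big)
\]
and write $\Delta$ for an upper bound on $E(x^0)-\inf E$.

A standard method for \eqref{eq:problem} is the proximal DC algorithm with
extrapolation (\pe) of Wen, Chen and Pong \cite{Wen}. Wu and Sun \cite{WuSun}
combine extrapolation with Barzilai--Borwein (BB) parameters \cite{BB} and a
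directional line search. They start from the capped weights
$\min\{\frac{n-1}{n+2},\overline\beta\}$ and observe large gains from
extrapolation. The analyses in \cite{Liu,Wen,WuSun} rest on the
Kurdyka--\L ojasiewicz (KL) property and give positive weights no advantage over
zero weights. The descent inequality for \pe{} yields only
$r^2=O(L\Delta/N)$, as it does without extrapolation. For the complexity of
DC algorithms without extrapolation, see \cite{AKZ,GrattonToint,Rotaru}.

Other algorithms do exploit a small $\ell$. Methods that solve a sequence of
regularized convex subproblems need $\sqrt{L\ell}\,\Delta/\varepsilon^2$
gradients, in some cases up to logarithms
\cite{CarmonAcc,Kong,LanOuyangZhang,Paquette}. This order is optimal for
linear-span methods \cite{ZhouGu}. The single-loop accelerated methods of
\cite{GhadimiLan,Liang} have composite bounds involving the diameter of the
domain. These results leave open whether extrapolation itself accelerates the
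DC iteration, by how much, and with which weights. We answer these questions as
follows.

\begin{itemize}
\item \textbf{The Exact Rate of Constant Extrapolation:}
Theorems~\ref{thm:upper} and~\ref{thm:weights} give matching bounds, up to
absolute constants, for every constant weight. The best weight is
$\beta=1-(\ell/L)^{1/3}$, and it gains a factor $(L/\ell)^{1/3}$. The weight
$1-\sqrt{\ell/L}$, suggested by analogy with strongly convex minimization, gains
nothing in order. The upper bound also covers capped weights, and no
nondecreasing sequence of weights improves on the cube root.

\item \textbf{Optimality among All First-Order Methods:}
Nonconvex analyses usually bound $\sum_n\|\nabla E(x^n)\|^2$ by $O(L\Delta)$.
If the initial gradient has norm at most $\rho$, Theorem~\ref{thm:minimax} shows
that the minimax value of this sum over all deterministic first-order methods is
\[
 \Theta\big((L\Delta)^{2/3}(\ell\Delta+\rho^2)^{1/3}\big).
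\]
Constant extrapolation attains it.

\item \textbf{An Optimal Spectral Variant:}
With weights that decrease between restarts, the same iteration attains the order
$\sqrt{L\ell}\,\Delta/\varepsilon^2$ for its best iterate
(Theorem~\ref{thm:cycle}). A BB rule and a doubling rule remove the need to know
$L$ and $\ell$, with one proximal solve per iteration
(Theorem~\ref{thm:spectral}). Parameter-free methods of this order are known
\cite{Kong,LanOuyangZhang}. The new point is that no regularized subproblem is
needed.
\end{itemize}

The upper bounds compare each iterate with later iterates. For convex problems,
comparison with the last iterate underlies OGM-G \cite{KimFessler} and FISTA-G
\cite{LeeParkRyu}, and our decreasing weights are of the FISTA-G type. For
constant weights we use a geometric average of the whole future, which can be
viewed as an anticausal multiplier in the sense of \cite{ZamesFalb}. The lower
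bounds use smooth convex interpolation \cite{DroriShamir,Taylor} and a resisting
oracle \cite{CarmonLower,NY}. The factor $L^{2/3}\ell^{1/3}$ also occurs in an
upper bound for a variance-reduced finite-sum method \cite{AllenZhu}, which is a
different setting.

Section~\ref{sec:framework} states the algorithms and two basic estimates.
Section~\ref{sec:upper} analyzes constant and capped weights, and
Section~\ref{sec:lower} proves the lower bounds. The spectral variant is treated
in Section~\ref{sec:spectral}. Section~\ref{sec:models} specializes the results
to two models, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Algorithmic Framework}\label{sec:framework}

\subsection{Proximal DC Algorithm with Extrapolation}

\begin{algorithm}[H]
\caption{Proximal DC algorithm with extrapolation (\pe) \cite{Wen}}\label{alg:e}
\begin{algorithmic}[1]
\State \textbf{Require:} $x^0\in\dom g_1$, $\alpha>0$, and weights
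$\beta_n\in[0,1]$. Set $x^{-1}=x^0$.
\State \textbf{For} $n=0,1,\dots$, set $y^n=x^n+\beta_n(x^n-x^{n-1})$ and
\[
 x^{n+1}=\argmin_x\Big\{\langle\nabla f(y^n)-\nabla g_2(x^n),x\rangle
 +\frac1{2\alpha}\|x-y^n\|^2+g_1(x)\Big\}.
\]
\end{algorithmic}
\end{algorithm}

The extrapolated subproblem in \cite{WuSun} keeps $f$ implicit. It is obtained
by replacing $(f,g_1)$ with $(0,f+g_1)$. Throughout, we write
\[
 s^n=x^n-x^{n-1},\qquad d^n=x^{n+1}-y^n,\qquad
 h^n=\nabla f(x^{n+1})-\nabla f(y^n),\qquad e_n=E(x^n).
\]
By the optimality condition of the subproblem, the computable vector
\begin{equation}\label{eq:w}
 w^{n+1}=h^n-d^n/\alpha+\nabla g_2(x^n)-\nabla g_2(x^{n+1})
\end{equation}
satisfies $r(x^{n+1})\le\|w^{n+1}\|$.

\subsection{Decreasing Weights and Barzilai--Borwein Parameters}
For an integer $K\ge1$, define positive numbers $\tau_{K-1},\dots,\tau_0$ and
weights by
\begin{equation}\label{eq:decreasing}
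 \tau_{K-1}=1,\qquad \tau_{n-1}^2=\tau_n^2+\tau_n+1,\qquad
 \beta_n=\frac{\tau_n}{\tau_{n-1}+1}\quad(1\le n<K),
\end{equation}
and set $\beta_0=0$. A \emph{cycle of length $K$} consists of $K$ steps of
Algorithm~\ref{alg:e} with these weights. The short BB parameter at step $n$ is
$\alpha_n^{\mathrm{BB}}=\langle d^n,h^n\rangle/\|h^n\|^2$, with the value
$+\infty$ if $h^n=0$. Cocoercivity of $\nabla f$ gives
$\alpha_n^{\mathrm{BB}}\ge1/L$.

\begin{algorithm}[H]
\caption{Spectral proximal DC algorithm with decreasing extrapolation (\pd)}
\label{alg:de}
\begin{algorithmic}[1]
\State \textbf{Require:} $x^0\in\dom g_1$, $\alpha_0>0$, $\varepsilon>0$.
Set $x=x^0$, $\alpha=\alpha_0$, $K=1$.
\State Run a cycle of length $K$ from $x$ with parameter $\alpha$.
\State \textbf{Spectral Update:} As soon as a step has
$\alpha_n^{\mathrm{BB}}<4\alpha$, discard the cycle, set
$\alpha=\alpha_n^{\mathrm{BB}}/8$ and $K=1$, and go to step 2.
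\State Let $x^+$ be the end point of the completed cycle and $w$ its vector
\eqref{eq:w}. Set $\delta=E(x)-E(x^+)$ and then $x=x^+$.
\textbf{If} $\|w\|\le\varepsilon$, return $x$.
\State \textbf{Length Update:} \textbf{If} $\alpha K^2\|w\|^2\le160\delta$,
double $K$. \textbf{Otherwise} set $K=\max\{1,K/2\}$. Go to step 2.
\end{algorithmic}
\end{algorithm}

\subsection{Assumption and Basic Estimates}
We need neither bounded level sets nor the KL property. The following assumption
is in force throughout.

\begin{assumption}\label{ass}
The functions $f$ and $g_2$ are convex on $X$, with $L$-Lipschitz and
$\ell$-Lipschitz gradients, where $L>0$ and $\ell\ge0$. The function $g_1$ is
proper, closed and convex, and $E(x^0)-\inf E\le\Delta<\infty$.
\end{assumption}

Multiplying $f,g_1,g_2$ by $\alpha$ and using the parameter $1$ leaves the
iterates unchanged. It multiplies $L,\ell,\Delta,r$ and $w^n$ by $\alpha$. We
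therefore take $\alpha=1$ in most proofs. With
$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$, we then define
\[
 R_n=\|d^n\|^2-2D_f(x^{n+1},y^n)+2D_{g_2}(x^{n+1},x^n).
\]
This quantity controls the residual.

\begin{lemma}\label{lem:residual}
Let $\alpha=1$. If $L\le1$, then $\|w^{n+1}\|^2\le(1+\ell)R_n$. If instead
$\alpha_n^{\mathrm{BB}}\ge4$, then $\|w^{n+1}\|^2\le(2+\ell)R_n$. In both cases
$R_n\ge0$.
\end{lemma}

\begin{proof}
Put $a=\|d^n\|^2-2D_f(x^{n+1},y^n)$ and $b=2D_{g_2}(x^{n+1},x^n)$. A convex
function $\phi$ with $M$-Lipschitz gradient satisfies
$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2MD_\phi(x,y)$. Hence
$\|\nabla g_2(x^{n+1})-\nabla g_2(x^n)\|^2\le\ell b$. If $L\le1$, the same
inequality for $\phi=\frac12\|\cdot\|^2-f$ gives $\|d^n-h^n\|^2\le a$.

If $\alpha_n^{\mathrm{BB}}\ge4$, then $4\|h^n\|^2\le\langle d^n,h^n\rangle$.
Thus $D_f(x^{n+1},y^n)\le\langle d^n,h^n\rangle\le\frac14\|d^n\|^2$ and
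$\|d^n-h^n\|^2\le\|d^n\|^2\le2a$. In both cases the claim follows from
\eqref{eq:w} and the Cauchy--Schwarz inequality.
\end{proof}

Next we bound $R_n$ by comparison with an arbitrary point.

\begin{lemma}\label{lem:compare}
Let $\alpha=1$. For every $z\in\dom g_1$,
\begin{equation}\label{eq:compare}
\begin{aligned}
 R_n\le{}&2[E(z)-e_{n+1}]+\|s^{n+1}\|^2+\beta_n^2\|s^n\|^2+\ell\|z-x^n\|^2\\
 &+2\langle s^{n+1},z-x^{n+1}\rangle-2\beta_n\langle s^n,z-x^n\rangle .
\end{aligned}
\end{equation}
In particular, the choice $z=x^n$ gives
\begin{equation}\label{eq:descent}
 R_n\le2(e_n-e_{n+1})+\beta_n^2\|s^n\|^2-\|s^{n+1}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla g_2(x^n)-\nabla f(y^n)-d^n\in\partial g_1(x^{n+1})$, we have
\begin{align*}
 f(z)&\ge f(x^{n+1})-D_f(x^{n+1},y^n)+\langle\nabla f(y^n),z-x^{n+1}\rangle,\\
 g_1(z)&\ge g_1(x^{n+1})+\langle\nabla g_2(x^n)-\nabla f(y^n)-d^n,z-x^{n+1}\rangle,\\
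 -g_2(z)&\ge-g_2(x^{n+1})+D_{g_2}(x^{n+1},x^n)
 -\langle\nabla g_2(x^n),z-x^{n+1}\rangle-\tfrac\ell2\|z-x^n\|^2 .
\end{align*}
Adding these inequalities gives
\[
 R_n\le2[E(z)-e_{n+1}]+\|d^n\|^2+2\langle d^n,z-x^{n+1}\rangle+\ell\|z-x^n\|^2 .
\]
It remains to substitute $d^n=s^{n+1}-\beta_ns^n$.
\end{proof}

\section{Complexity Analysis of \pe}\label{sec:upper}
Fix $\beta\in[0,1)$ and put $\gamma=1-\beta$. In this section we assume
\begin{equation}\label{eq:capped}
 \alpha\max\{L,\ell\}\le1,\qquad \beta_n\le\beta\ \text{ for all }n,\qquad
 \beta_n=\beta\ \text{ for }n\ge n_0 .
\end{equation}
Constant weights have $n_0=0$. The weights $\min\{\frac{n-1}{n+2},\beta\}$,
$n\ge1$, allow $n_0=\lceil3/\gamma\rceil$.

Let $\alpha=1$ and $H_n=2e_n+\beta^2\|s^n\|^2$. By \eqref{eq:descent},
\begin{equation}\label{eq:energy}
 R_n+(1-\beta^2)\|s^{n+1}\|^2\le H_n-H_{n+1}.
\end{equation}
Hence $H_n$ is nonincreasing, its total decrease is at most $2\Delta$, and
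\begin{equation}\label{eq:sums}
 \sum_{n\ge0}R_n\le2\Delta,\qquad
 \Sigma:=\sum_{n\ge0}\|s^n\|^2\le\frac{2\Delta}{\gamma(1+\beta)} .
\end{equation}
This is the classical argument, and it shows no acceleration. To improve it, we
measure the energy relative to its own future. Define
\[
 \bar e_n=\gamma\sum_{k\ge0}\beta^ke_{n+k},\qquad
 \bar x^n=\gamma\sum_{k\ge0}\beta^kx^{n+k},\qquad
 W_n=\gamma\sum_{k\ge0}\beta^k\|x^{n+1+k}-x^n\|^2 .
\]
The series converge because $e_n$ and $s^n$ are bounded. Our potential is
\[
 \Psi_n=2(e_n-\bar e_n)+\beta^2\|s^n\|^2-2\gamma\langle s^n,\bar x^n-x^n\rangle .
\]

\begin{lemma}\label{lem:potential}
Let $\alpha=1$ and assume \eqref{eq:capped}. For $n\ge n_0$,
\begin{equation}\label{eq:potential}
 R_n\le\Psi_n-\Psi_{n+1}+\gamma^2\|s^{n+1}\|^2+\gamma\ell W_n .
\end{equation}
Moreover, $\sum_nW_n\le2\Delta/\gamma^3$ and $\sum_n|\Psi_n|\le5\Delta/\gamma$.
\end{lemma}

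\begin{proof}
Average \eqref{eq:compare} over $z=x^{n+1+k}$, $k\ge0$, with weights
$\gamma\beta^k$. Since $\beta(\bar x^{n+1}-x^n)=\bar x^n-x^n$, we obtain
\begin{align*}
 R_n\le{}&2(\bar e_{n+1}-e_{n+1})+\|s^{n+1}\|^2+\beta^2\|s^n\|^2+\ell W_n\\
 &+2\langle s^{n+1},\bar x^{n+1}-x^{n+1}\rangle-2\langle s^n,\bar x^n-x^n\rangle .
\end{align*}
Multiply this by $\gamma$ and add $\beta$ times \eqref{eq:descent}. The
identities
\[
 \beta e_n+\gamma\bar e_{n+1}-e_{n+1}=(e_n-\bar e_n)-(e_{n+1}-\bar e_{n+1}),
 \qquad \gamma-\beta=\gamma^2-\beta^2
\]
turn the result into \eqref{eq:potential}.

From $\|x^{n+1+k}-x^n\|^2\le(k+1)\sum_{i=1}^{k+1}\|s^{n+i}\|^2$ we get
\[
 \sum_nW_n\le\gamma\sum_{k\ge0}\beta^k(k+1)^2\,\Sigma
 =\frac{1+\beta}{\gamma^2}\,\Sigma\le\frac{2\Delta}{\gamma^3}.
\]
Finally, since $\bar x^n-x^n=\sum_{k\ge1}\beta^ks^{n+k}$,
\[
 \Psi_n=\gamma\sum_{k\ge0}\beta^k\big(H_n-H_{n+k}+\beta^2\|s^{n+k}\|^2\big)
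 -2\gamma\sum_{k\ge1}\beta^k\langle s^n,s^{n+k}\rangle .
\]
The differences $H_n-H_{n+k}$ are nonnegative, and their sum over $n$ is at most
$2k\Delta$. Therefore
$\sum_n|\Psi_n|\le2\beta\Delta/\gamma+3\beta\Sigma\le5\Delta/\gamma$.
\end{proof}

\begin{theorem}[Acceleration by extrapolation]\label{thm:upper}
Under \eqref{eq:capped}, Algorithm~\ref{alg:e} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every integer $M\ge1$,
\[
 \sum_{n\ge n_0+M}r(x^n)^2\le\frac\Delta\alpha
 \min\Big\{4,\ 4\gamma+\frac{4\alpha\ell}{\gamma^2}+\frac{10}{\gamma M}\Big\}.
\]
\item If $n_0=0$, then
\[
 \sum_{n\ge1}r(x^n)^2\le\frac{4\gamma\Delta}\alpha
 +\frac{12\,(\ell\Delta+r(x^0)^2)}{\gamma^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha=1$. Lemma~\ref{lem:residual} gives $r(x^{n+1})^2\le2R_n$. By
Lemma~\ref{lem:potential}, $\Psi_n\to0$. Summing \eqref{eq:potential} therefore
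gives, for $m\ge n_0$,
\begin{equation}\label{eq:tail}
 \sum_{n\ge m}R_n\le\Psi_m+2\gamma\Delta+2\ell\Delta/\gamma^2 .
\end{equation}

(i) Some $m\in\{n_0,\dots,n_0+M-1\}$ satisfies $\Psi_m\le5\Delta/(\gamma M)$.
Apply \eqref{eq:tail} with this $m$. The bound $4\Delta$ follows from
\eqref{eq:sums}.

(ii) We may assume that $\rho=r(x^0)$ is finite. Put $\delta_k=e_0-e_k$. By
\eqref{eq:energy}, $0\le\delta_k\le\Delta$ and
\[
 \|x^k-x^0\|^2\le k\sum_{i=1}^k\|s^i\|^2\le2k\delta_k/\gamma .
\]
Since $E+\frac\ell2\|\cdot\|^2$ is convex,
\[
 \delta_k\le\rho\|x^k-x^0\|+\frac\ell2\|x^k-x^0\|^2
 \le\frac{\delta_k}2+\frac{k\rho^2}\gamma+\frac{k\ell\Delta}\gamma .
\]
Thus $\Psi_0=2\gamma\sum_k\beta^k\delta_k\le4(\ell\Delta+\rho^2)/\gamma^2$.
Now \eqref{eq:tail} yields
\begin{equation}\label{eq:total}
 \sum_{n\ge0}R_n\le2\gamma\Delta+6(\ell\Delta+\rho^2)/\gamma^2,
\end{equation}
which proves the claim.
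\end{proof}

\begin{corollary}\label{cor:cube}
Let $0<\ell\le L$, $\alpha=1/L$ and $\beta=1-(\ell/L)^{1/3}$, with weights as in
\eqref{eq:capped}. For every integer $M\ge(L/\ell)^{2/3}$,
\[
 \frac1M\sum_{n=n_0+M}^{n_0+2M-1}r(x^n)^2\le\frac{18L^{2/3}\ell^{1/3}\Delta}M .
\]
For constant weights, and for the capped weights above, a point with
$r\le\varepsilon$ is thus reached within
$O(L^{2/3}\ell^{1/3}\Delta/\varepsilon^2+(L/\ell)^{2/3})$ iterations.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upper}(i), $\alpha\ell/\gamma^2=\gamma$ and
$1/(\gamma M)\le\gamma$.
\end{proof}

\begin{remark}[Nesterov's method]
Evaluating $\nabla g_2$ at $y^n$ gives the usual accelerated proximal gradient
method for the nonconvex smooth term $f-g_2$. If $\alpha\ell\le\gamma/2$,
Theorem~\ref{thm:upper} holds for this method with other absolute constants.
Indeed, let $\alpha=1$ and replace $x^n$ by $y^n$ in \eqref{eq:w}, in the term
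$D_{g_2}$ of $R_n$, and in the term $\ell\|z-x^n\|^2$ of \eqref{eq:compare}. Then
$H_n=2e_n+(1+\ell)\beta^2\|s^n\|^2$ decreases by at least
$R_n+\frac\gamma2\|s^{n+1}\|^2$. The last term of \eqref{eq:potential} becomes at
most $2\gamma\ell W_n+2\ell\|s^n\|^2$. The remaining steps are the same.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
In this section $c$ and $C$ denote positive absolute constants. All instances are
smooth and unconstrained, that is, $g_1=0$.

\subsection{Lower bound for nondecreasing weights}
We prescribe a trajectory and then fit a function to it. Write points as
$x=(t,z)\in\mathbb R\times\mathbb R^D$, and let $t(x)$ and $z(x)$ denote the two
components. The next lemma is a variant of smooth convex interpolation
\cite{Taylor} that also controls the infimum, as in \cite{DroriShamir}.

\begin{lemma}\label{lem:interpolation}
Let $0<\ell\le1/4$. Suppose finitely many triples $(p^i,G^i,E_i)$ satisfy
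\[
 E_i-E_j-\langle G^j,p^i-p^j\rangle+\frac\ell4\big(t(p^i)-t(p^j)\big)^2
 \ge\|G^i-G^j\|^2\qquad\text{for all }i,j .
\]
Then there is a convex $f$ with $1$-Lipschitz gradient such that
$E=f-\frac\ell2t^2$ satisfies $E(p^i)=E_i$, $\nabla E(p^i)=G^i$, and
$\inf E\ge\min_i(E_i-\|G^i\|^2)$.
\end{lemma}

\begin{proof}
Let $A_i$ be the affine function with value $E_i+\frac\ell2t(p^i)^2$ at $p^i$ and
gradient $G^i+(\ell t(p^i),0)$. Put $U_i=A_i+\frac12\|\cdot-p^i\|^2$. With
$\vartheta=t(p^i)-t(p^j)$,
\[
 \min(U_i-A_j)=E_i-E_j-\langle G^j,p^i-p^j\rangle+\tfrac\ell2\vartheta^2
 -\tfrac12\|G^i-G^j+(\ell\vartheta,0)\|^2\ge0,
\]
because $\ell/2-\ell^2\ge\ell/4$. Define $f=(\min_iU_i)^{**}$. Its conjugate
$\max_iU_i^*$ is $1$-strongly convex, so $\nabla f$ is $1$-Lipschitz. The
inequalities $A_j\le f\le U_j$ give the prescribed values and gradients. Finally,
each $U_i$ lies above the convex function
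$\frac\ell2t^2+\min_j(E_j-\|G^j\|^2)$, and hence so does $f$.
\end{proof}

The trajectory first gains speed on a constant slope. Once it is fast, the slope
flattens, and the gradient is kept large by components in new orthogonal
directions. The next lemma shows that a little concavity along the direction of
travel makes this possible.

\begin{lemma}\label{lem:instance}
Let $L=\alpha=1$, $0<\ell\le1/4$, $N\ge1$ and $S\in[16,\infty]$. Let
$(\beta_n)$ be nondecreasing in $[0,1]$, and put $\gamma_n=1-(1-\ell)\beta_n$.
Define
\[
 v_0=0,\qquad v_{n+1}=(1-\gamma_n)v_n+\varphi_n ,
\]
where $m\le\infty$ is the first index with $v_m\ge S$, and
\[
 \varphi_n=1\quad(-1\le n<m),\qquad
 \varphi_n=\tfrac12\gamma_nv_m+\tfrac1{10}(m+4-n)_+\quad(n\ge m).
\]
Then $\gamma_nv_n\le1$ and $v_n\le S+2$ for all $n$. If $m=\infty$ or
$\gamma_m\le\ell S^2$, there is an instance on which Algorithm~\ref{alg:e}
satisfies
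\begin{equation}\label{eq:instance}
 \min_{0\le n\le N}r(x^n)^2\ge\frac1{1280},\qquad
 E(x^0)-\inf E\le\Gamma:=4N+\sum_{n=0}^{N-1}\varphi_{n-1}v_{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the trajectory.}
The sequence $\gamma_n\ge\ell$ is nonincreasing. If $\gamma_nv_n\le1$ and
$\varphi_n\le1$, then $\gamma_{n+1}v_{n+1}\le\gamma_nv_{n+1}\le1$. Induction
gives $\gamma_nv_n\le1$ and $0\le\varphi_n\le1$ for all $n$. If $m$ is finite,
put $V=v_m\in[S,S+1)$. The sequence $\varphi_n$ is nonincreasing, and
\begin{equation}\label{eq:speed}
 \varphi_{n-1}-\varphi_n\ge\tfrac1{10}\quad(m\le n\le m+4),\qquad
 V/2\le v_n\le V+1\quad(n\ge m).
\end{equation}
The second claim follows from
$v_{n+1}-\frac V2=(1-\gamma_n)(v_n-\frac V2)+\frac1{10}(m+4-n)_+$.

Let $\sigma=1/80$, and let $\mathbf e_0,\dots,\mathbf e_{N+3}$ be an orthonormal
basis of $\mathbb R^{N+4}$. For $n<N$, set $u^n=0$ if $n<m$ and
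$u^n=\sigma(\mathbf e_n+\dots+\mathbf e_{n+4})$ if $n\ge m$. For $n,j\ge m$,
\[
 \langle u^n,u^j\rangle=\sigma^2(5-|n-j|)_+,\qquad
 \|u^n-u^j\|^2\le2\sigma^2|n-j| .
\]
Define $x^n=(t_n,z^n)$ by $x^{-1}=x^0=0$ and
\[
 t_{n+1}=t_n+v_{n+1},\qquad z^{n+1}=z^n+\beta_n(z^n-z^{n-1})-u^n ,
\]
and put $y^n=x^n+\beta_n(x^n-x^{n-1})$. With $g_2=\frac\ell2t^2$, these are the
iterates of Algorithm~\ref{alg:e} whenever
$\nabla E(y^n)=G^n:=(-\varphi_n,u^n)$. We have
\begin{equation}\label{eq:close}
 z(y^n)=z^{n+1}+u^n,\qquad
 |t(y^n)-t_{n+1}|=|\varphi_n-\ell\beta_nv_n|\le1 .
\end{equation}

\emph{Step 2: the data.}
Set $a_n(t)=-t$ and $b_n(z)=0$ for $n<m$. For $n\ge m$, put
$c_n=(t_n+t_{n+1})/2$ and
\begin{align*}
 a_n(t)&=a_{n-1}(t)+(\varphi_{n-1}-\varphi_n)(t-c_n),\\
 b_n(z)&=-17\sigma^2(n-m+1)+\langle u^n,z-z^{n+1}\rangle .
\end{align*}
At both $y^n$ and $x^{n+1}$, $0\le n<N$, we prescribe the value and the gradient
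$G^n$ of the affine function $a_n+b_n$. Fix $p\in\{y^n,x^{n+1}\}$ and
$p'\in\{y^j,x^{j+1}\}$. Put $\mathcal A=(a_n-a_j)(t(p))$ and
$\mathcal B=(b_n-b_j)(z(p))$. Lemma~\ref{lem:interpolation} requires
\begin{equation}\label{eq:required}
 \mathcal A+\mathcal B+\tfrac\ell4\big(t(p)-t(p')\big)^2
 \ge(\varphi_n-\varphi_j)^2+\|u^n-u^j\|^2 .
\end{equation}
This is trivial if $n=j$ or if $n,j<m$.

By \eqref{eq:speed}, \eqref{eq:close} and $V\ge16$, for $i\ge m$ we have
$t(p)-c_i\ge2(n-i+1)$ when $i\le n$, and $c_i-t(p)\ge2$ when $i>n$. Hence
$\mathcal A$ is a sum of nonnegative terms, and
$\mathcal A\ge2|\varphi_n-\varphi_j|$. In particular,
$\mathcal A/2\ge(\varphi_n-\varphi_j)^2$. It suffices to prove
\begin{equation}\label{eq:remaining}
 \mathcal A/2+\mathcal B+\tfrac\ell4\big(t(p)-t(p')\big)^2\ge\|u^n-u^j\|^2 .
\end{equation}
For $i\ge m$, define
\[
 Q_{ji}=-\langle u^j,z^{i+1}-z^i\rangle
 =\sum_{q=m}^i\beta_{q+1}\cdots\beta_i\,\langle u^j,u^q\rangle\ge0 .
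\]
Moving from $x^{n+1}$ to $y^n$ increases $\mathcal B$ by
$\langle u^n-u^j,u^n\rangle\ge0$. For $n,j\ge m-1$ we therefore have
\begin{equation}\label{eq:B}
 \mathcal B\ge\sum_{i=n+1}^j(17\sigma^2-Q_{ji})\quad(n<j),\qquad
 \mathcal B\ge\sum_{i=j+1}^n(Q_{ji}-17\sigma^2)\quad(j<n).
\end{equation}

\emph{Step 3: verification of \eqref{eq:remaining}.}

\textbf{Case 1:} $n<j$ and $j\ge m$. For $i\le j$,
$Q_{ji}\le(1+2+3+4+5)\sigma^2=15\sigma^2$. If $n\ge m$, then
$\mathcal B\ge2\sigma^2(j-n)\ge\|u^n-u^j\|^2$. If $n<m$, then $z(p)=z^m=0$, so
$\mathcal B\ge0$ by \eqref{eq:B} with $n=m-1$. Moreover,
$\mathcal A/2\ge\frac1{10}\ge5\sigma^2=\|u^j\|^2$.

\textbf{Case 2:} $j<n$, $n\ge m$ and $j\le m+3$. We discard the last term on the
left of \eqref{eq:remaining}, so we may assume $j\ge m-1$. Put $k=n-j$. The term
$i=j+1$ of $\mathcal A$ gives $\mathcal A/2\ge k/10$. On the other hand,
$\mathcal B\ge-17\sigma^2k$ and $\|u^n-u^j\|^2\le5\sigma^2k$. The claim follows
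from $22\sigma^2\le\frac1{10}$.

\textbf{Case 3:} $m+4\le j<n$. Put $k=n-j$. For $j<i\le n$, keep only the terms
$j-4\le q\le j+1$ of $Q_{ji}$. Their inner products sum to $19\sigma^2$. Each
product of weights has at most $k+4\le5k$ factors, all at least $1-\gamma_m$.
Thus $Q_{ji}\ge19\sigma^2(1-5k\gamma_m)$, and
\[
 \mathcal B\ge2\sigma^2k-95\sigma^2\gamma_mk^2
 \ge\|u^n-u^j\|^2-\gamma_mk^2/64 .
\]
Since $t(p)-t(p')\ge kV/2-2\ge kS/4$, the last term on the left of
\eqref{eq:remaining} is at least $\ell S^2k^2/64\ge\gamma_mk^2/64$.

\emph{Step 4: residual and gap.}
Lemma~\ref{lem:interpolation} now provides $f$. Since $x^0=y^0$ and
$\|G^n\|^2\ge5\sigma^2=1/1280$, the first claim in \eqref{eq:instance} holds.
Next, $E(x^0)=0$ and
\[
 a_n(t_{n+1})\ge a_{n-1}(t_{n+1})=a_{n-1}(t_n)-\varphi_{n-1}v_{n+1}.
\]
By \eqref{eq:close}, every prescribed value is therefore at least
$-\sum_{n<N}\varphi_{n-1}v_{n+1}-1-17\sigma^2N$. Together with $\|G^n\|^2\le2$,
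this gives $\inf E\ge-\Gamma$.
\end{proof}

\begin{theorem}[Cube-root barrier]\label{thm:weights}
Let $0<\ell\le L$, $\Delta>0$, $N\ge1$ and $\alpha=1/L$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every nondecreasing sequence $(\beta_n)$ in $[0,1]$, there is an
instance satisfying Assumption~\ref{ass} on which Algorithm~\ref{alg:e} has
\[
 \min_{0\le n\le N}r(x^n)^2\ge c\,L^{2/3}\ell^{1/3}\Delta/N .
\]
\item Let $\beta_n\equiv1-\gamma$ with $\gamma\in(0,1]$, and let
$N\ge(L/\ell)^{2/3}$. The supremum of $\min_{0\le n\le N}r(x^n)^2$ over all
instances satisfying Assumption~\ref{ass} lies between $c$ and $C$ times
\[
 \frac{L\Delta}N\min\Big\{1,\ \gamma+\frac\ell{L\gamma^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $L=1$. For the upper bound in (ii), apply Theorem~\ref{thm:upper}(i)
with $M=\lceil N/2\rceil$. The last term there is controlled by
$1/(\gamma N)\le\ell^{2/3}/\gamma\le\gamma+\ell/\gamma^2$.

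For the lower bounds, replace $\ell$ by $\ell/4$, which affects only the
constants. The scaling $E\mapsto\eta^2E(\cdot/\eta)$, applied to each term,
preserves $L$ and $\ell$. It multiplies the gap and the squared residuals by
$\eta^2$. Lemma~\ref{lem:instance} thus gives an instance with gap at most
$\Delta$ and squared residuals at least $\Delta/(1280\Gamma)$.

(i) Take $S=16\ell^{-1/3}$. If $m$ is finite, then $\gamma_m\le1/S\le\ell S^2$.
Moreover, $\Gamma\le N(S+6)\le22N\ell^{-1/3}$.

(ii) Here $\gamma_n\equiv\tilde\gamma$, where
$\max\{\gamma,\ell\}\le\tilde\gamma\le\gamma+\ell$. The choice $S=\infty$ gives
$\Gamma\le5N/\tilde\gamma$, and hence the lower bound $c\tilde\gamma\Delta/N$.
It remains to obtain the lower bound $c\min\{1,\ell/\tilde\gamma^2\}\Delta/N$,
because $\tilde\gamma^2\le2\gamma^2+2\ell$.

Take $S=16\sqrt{\tilde\gamma/\ell}$, so that $S\ge16$ and
$\tilde\gamma\le\ell S^2$. If $\tilde\gamma S>1/2$, then
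$\ell/\tilde\gamma^2<1024\tilde\gamma$, and the previous bound suffices.
Otherwise $v_{n+1}-v_n\ge1/2$ for $n<m$, so $m\le2S+1$. Also
$\varphi_n\le\tilde\gamma S$ for $n\ge m+4$. Consequently,
\[
 \Gamma\le C\big(N+S^2+N\tilde\gamma S^2\big)
 \le C'N\big(1+\tilde\gamma^2/\ell\big),
\]
where we used $N\ge\frac12\ell^{-1/2}$ to get
$\tilde\gamma/\ell\le2N\tilde\gamma/\sqrt\ell\le N(1+\tilde\gamma^2/\ell)$.
\end{proof}

\subsection{Lower bound for all first-order methods}
Let $\mathcal C$ be the class of instances, in any finite dimension, that satisfy
Assumption~\ref{ass} with $g_1=0$, $x^0=0$ and $\|\nabla E(0)\|\le\rho$. A
\emph{deterministic first-order method} knows $L,\ell,\Delta,\rho$ and the
dimension. It generates an infinite sequence of queries $z^0=0,z^1,\dots$, each
determined by the values and gradients of $f$ and $g_2$ at the earlier ones. Its
\emph{cost} is $\sum_{n\ge0}\|\nabla E(z^n)\|^2$. The parameter $\rho$ is needed
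because the first term alone could otherwise be of order $L\Delta$.

\begin{theorem}[Minimax optimality of constant extrapolation]\label{thm:minimax}
Let $0\le\ell\le L$ and $0<\rho^2\le L\Delta$, and put
$\Lambda=(L\Delta)^{2/3}(\ell\Delta+\rho^2)^{1/3}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Algorithm~\ref{alg:e} with $\alpha=1/(2L)$ and the constant weight given by
$(1-\beta)^3=(\ell\Delta+\rho^2)/(2L\Delta)$ has cost at most $C\Lambda$ on every
instance in $\mathcal C$. Here all points $x^n$ and $y^n$ count as queries.
\item Every deterministic first-order method has cost at least $c\Lambda$ on some
instance in $\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After normalizing $\alpha=1$, we have $\ell\le L=1/2$. Thus $\nabla E$ is
$1$-Lipschitz and $R_n\ge\frac12\|d^n\|^2$. By Lemma~\ref{lem:residual},
\[
 \|\nabla E(x^{n+1})\|\le\sqrt{2R_n},\qquad
 \|\nabla E(y^n)\|\le\|\nabla E(x^{n+1})\|+\|d^n\|\le2\sqrt{2R_n}.
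\]
Sum these bounds using \eqref{eq:total}, undo the normalization, and note that
$\rho^2\le\Lambda$.

(ii) It suffices to prove the two lower bounds $cL^{2/3}\ell^{1/3}\Delta$ and
$c(L\Delta\rho)^{2/3}$ separately.

\emph{Step 1: a chain with hidden thresholds.}
Let $\kappa\ge1$ and $T\ge2$. Define $\psi_j:\mathbb R\to\mathbb R$ by
$\psi_j(0)=0$ and
\[
 \psi_1'(t)=-\min\{1,(5-t)_+\},\qquad
 \psi_j'(t)=-\min\{|t|,1,(5-t)_+\}\quad(j\ge2).
\]
These derivatives are nonpositive and $1$-Lipschitz, and $\psi_j\ge-5$. Given
orthonormal vectors $u^1,\dots,u^T$ and thresholds $\theta_j\in[1,2]$, write
$\xi_j=\langle u^j,x\rangle$ and set, for $J\le T$,
\[
 F_J(x)=\sum_{j=1}^J\psi_j(\xi_j)
 +\frac\kappa2\sum_{j=1}^{J-1}(\xi_j-\xi_{j+1}-\theta_j)_+^2 .
\]
We take $g_2=\frac12\|\cdot\|^2$ and $f=F_T+g_2$. Then $f$ is convex with
$6\kappa$-Lipschitz gradient, the initial gap is at most $5T$, and
$\|\nabla F_T(0)\|=1$.

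We claim that
\begin{equation}\label{eq:large}
 \|\nabla F_T(x)\|^2\ge1/3\qquad\text{whenever }\xi_T=0 .
\end{equation}
Put $\lambda_j=\kappa(\xi_j-\xi_{j+1}-\theta_j)_+$ and $\lambda_0=\lambda_T=0$,
so that
\[
 \langle u^j,\nabla F_T(x)\rangle=\psi_j'(\xi_j)+\lambda_j-\lambda_{j-1}.
\]
Let $i$ be the first index with $\xi_i\le4$, and let $k\ge i$ be the first index
with $\lambda_k=0$. The $q=k-i+1$ gradient components from $i$ to $k$ have sum
\[
 -Z:=\sum_{j=i}^k\psi_j'(\xi_j)-\lambda_{i-1}.
\]
The numbers $\xi_i,\dots,\xi_k$ decrease by more than $1$ at each step, so at
most two lie in $(-1,1)$. All the others have $\psi_j'(\xi_j)=-1$, and hence
$Z\ge q-2$. We also have $Z\ge1$. Indeed, if $i=1$ or $\xi_i\ge1$, then
$\psi_i'(\xi_i)=-1$, and otherwise $\lambda_{i-1}\ge\kappa(4-1-2)\ge1$. Therefore
$\|\nabla F_T(x)\|^2\ge Z^2/q\ge1/3$.

\emph{Step 2: the resisting oracle.}
Put $m=\lceil\kappa^{2/3}\rceil$, work in dimension $T(m+1)$, and fix a unit
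vector $u^1$. We proceed in stages $j=1,\dots,T-1$. At the start of stage $j$, the
function $F_j$ is defined. The queries made so far are the initial queries of the
method on $F_j$, and they are orthogonal to $u^j$.

Simulate the next $m$ queries on $F_j$. Choose $\theta_j\in[1,2]$ so that none of
their coordinates $\xi_j$ lies in $(\theta_j,\theta_j+\frac1{m+1})$. End the
stage at the first simulated query with $\xi_j>\theta_j$, or at the $m$th if
there is none. Discard the later simulated queries. Choose $u^{j+1}$ orthogonal
to $u^1,\dots,u^j$ and to all queries kept so far.

The functions $F_j$ and $F_{j+1}$ have the same value and gradient wherever
$\xi_{j+1}=0$ and $\xi_j\le\theta_j$. This includes every query kept so far,
except possibly the last. The method therefore makes the same queries on
$F_{j+1}$, and by induction on $F_T$.

If stage $j$ ends with $\xi_j>\theta_j$, then at its last query
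$|\langle u^{j+1},\nabla F_T\rangle|=\lambda_j\ge\kappa/(m+1)\ge\kappa^{1/3}/3$.
Otherwise the stage contains $m$ queries, each satisfying \eqref{eq:large}. In
both cases it contributes at least $\kappa^{2/3}/9$ to the cost.

\emph{Step 3: scaling.}
For $\ell>0$, put $\ell'=\ell/6$, $\kappa=L/\ell$ and
$\eta^2=\ell'\Delta/(5T)$. Take $T$ so large that $\eta\le\rho$. The instance
$E(x)=(\eta^2/\ell')F_T(\ell'x/\eta)$, with $g_2=\frac{\ell'}2\|\cdot\|^2$,
belongs to $\mathcal C$. Step 2, applied to the correspondingly rescaled method,
gives a cost of at least
\[
 (T-1)\eta^2\kappa^{2/3}/9\ge L^{2/3}\ell^{1/3}\Delta/540 .
\]

\emph{Step 4: the convex term.}
Put $\kappa=L\Delta/(4\rho^2)\ge1/4$ and
$F(t)=-t+\frac\kappa2(t-\theta)_+^2$ with $\theta\in[1,2]$. Then
$F(0)-\inf F\le4$, so $E(t)=\frac\Delta4F(4\rho t/\Delta)$ belongs to
$\mathcal C$ with $g_2=0$. Its cost is $\rho^2$ times the cost on $F$.

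If $\kappa\le216$, the first query on $F$ already costs $1\ge\kappa^{2/3}/36$.
Otherwise simulate $m=\lceil\kappa^{2/3}\rceil$ queries on $t\mapsto-t$ and
choose $\theta$ as in Step 2. Either all $m$ queries have $F'=-1$, or the first
one beyond $\theta$ has $F'\ge\kappa^{1/3}/3-1\ge\kappa^{1/3}/6$. In every case
the cost on $E$ is at least $\rho^2\kappa^{2/3}/36=c(L\Delta\rho)^{2/3}$.
\end{proof}

\begin{remark}
The proof explains the exponent. A method that approaches a hidden threshold in
$m$ steps pays $m$ for the approach and about $\kappa^2/m^2$ for the overshoot.
The two terms balance at $m=\kappa^{2/3}$. Methods with a better rate for their
best iterate must therefore pass through points with larger gradients.
\end{remark}

\section{Complexity Analysis of \pd}\label{sec:spectral}
The instance of Lemma~\ref{lem:instance} exploits a trajectory that stays fast.
The weights \eqref{eq:decreasing} slow it down at the end of each cycle. For
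$\ell=0$, the next estimate is of the type proved for FISTA-G in
\cite{LeeParkRyu}. The additional step is to charge the concave term to the
energy dissipated during the cycle.

\begin{theorem}\label{thm:cycle}
Consider a cycle of length $K$ from $x^0$. Suppose that $\alpha\le1/L$, or that
$\alpha_n^{\mathrm{BB}}\ge4\alpha$ at each step. Then
$\delta=E(x^0)-E(x^K)\ge0$ and
\begin{equation}\label{eq:cycle}
 r(x^K)^2\le\|w^K\|^2\le\Big(\frac{80}{\alpha K^2}+322\,\ell\Big)\delta .
\end{equation}
\end{theorem}

\begin{proof}
Take $\alpha=1$. By Lemma~\ref{lem:residual}, $R_n\ge0$ and
$\|w^K\|^2\le(2+\ell)R_{K-1}$. Summing \eqref{eq:descent} gives, with
$\beta_K:=0$,
\begin{equation}\label{eq:dissipation}
 \sum_{n=0}^{K-1}R_n+\sum_{n=1}^K(1-\beta_n^2)\|s^n\|^2\le2\delta .
\end{equation}

Define multipliers by $A_{K-1}=1$, $B_n=A_n/\tau_n$ and $A_{n+1}=A_n+B_n$. From
\eqref{eq:decreasing},
\[
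 \beta_{n+1}B_{n+1}=B_n,\qquad
 \beta_{n+1}^2(A_{n+1}+B_{n+1})=A_n-B_n\qquad(0\le n\le K-2),
\]
and $A_{K-1}=B_{K-1}$. Add $A_n$ times \eqref{eq:descent} to $B_n$ times
\eqref{eq:compare} with $z=x^K$, and sum over $0\le n<K$. The inner products
telescope to zero by the first identity. The terms $\|s^n\|^2$ cancel by the
second. The function values sum to $2A_0\delta$. Hence
\begin{equation}\label{eq:last}
 2R_{K-1}\le2A_0\delta+\ell\sum_{k=1}^KB_{K-k}\|x^K-x^{K-k}\|^2 .
\end{equation}

The recursion gives $\frac12\le\tau_n-\tau_{n+1}\le\frac34$. It follows that
$k/2\le\tau_{K-k}\le k$ and
$\tau_n(\tau_n+4)\le(\tau_{n+1}+1)(\tau_{n+1}+4)$. The latter shows that
$A_n(\tau_n+1)(\tau_n+4)$ is nondecreasing in $n$, and so is at most $10$. Thus
\[
 A_0\le40/K^2,\qquad B_{K-k}\le80/k^3 .
\]
Put $a_j=\|s^{K+1-j}\|$. For $2\le j\le K$ we have
$1-\beta_{K+1-j}\ge\frac3{2(j+1)}\ge\frac1j$. Therefore \eqref{eq:dissipation}
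gives $\sum_ja_j^2/j\le2\delta$, and
\[
 \sum_{k=1}^K\frac{\|x^K-x^{K-k}\|^2}{k^3}
 \le\sum_{k=1}^K\frac1{k^2}\sum_{j=1}^ka_j^2
 \le2\sum_{j=1}^K\frac{a_j^2}j\le4\delta .
\]
Now \eqref{eq:last} yields $2R_{K-1}\le(80/K^2+320\ell)\delta$. Finally,
$\ell R_{K-1}\le2\ell\delta$ by \eqref{eq:dissipation}.
\end{proof}

\begin{remark}
Let $0<\ell\le L$, $\alpha=1/L$ and $K=\lceil\sqrt{L/\ell}\,\rceil$. Then
$r(x^K)^2\le402\ell\delta$, so at most $1+402\ell\Delta/\varepsilon^2$ cycles are
needed. If also $r^2\ge2\mu(E-\inf E)$, a global KL inequality with exponent
$1/2$, each cycle divides the gap by at least $1+\mu/(201\ell)$.
\end{remark}

Algorithm~\ref{alg:de} finds suitable values of $\alpha$ and $K$ by itself. Its
bound depends on $f$ only through the BB curvatures that it encounters.

\begin{theorem}\label{thm:spectral}
Algorithm~\ref{alg:de} returns a point with $r(x)\le\varepsilon$. Let
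$\widehat L$ be the reciprocal of its last value of $\alpha$. Then
$\widehat L\le\max\{1/\alpha_0,8L\}$, and the number of proximal solves,
including those in discarded cycles, is
\[
 O\bigg(\frac{\big(\sqrt{\widehat L\ell}+\ell\big)\Delta}{\varepsilon^2}
 +\frac{\sqrt{\widehat L\Delta}}\varepsilon+\log(2\widehat L\alpha_0)\bigg).
\]
\end{theorem}

\begin{proof}
Each spectral update at least halves $\alpha$ and leaves $\alpha\ge1/(8L)$. The
run therefore splits into at most $\log_2(2\widehat L\alpha_0)$ phases of
constant $\alpha$. Consider the completed cycles that do not stop the algorithm.
Call such a cycle \emph{successful} if it doubles $K$, and \emph{unsuccessful}
otherwise. Their decreases $\delta$ are positive and sum to at most $\Delta$. By
the length update and \eqref{eq:cycle},
\begin{align*}
 \text{successful:}\quad&\alpha K^2\varepsilon^2\le160\delta,\\
 \text{unsuccessful:}\quad&\alpha\ell K^2>1/5
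 \quad\text{and}\quad\varepsilon^2\le644\ell\delta .
\end{align*}

A successful cycle with $\alpha\ell K^2>1/20$ has
$K\le160\sqrt{20\ell/\alpha}\,\delta/\varepsilon^2$. These cycles have total
length $O(\sqrt{\widehat L\ell}\,\Delta/\varepsilon^2)$.

If a successful cycle has $\alpha\ell K^2\le1/20$, then no cycle of length $2K$
in its phase is unsuccessful. Its length therefore does not recur in that phase.
The lengths of such cycles within a phase are distinct powers of two, each at
most $\sqrt{160\Delta/\alpha}/\varepsilon$. Summing the geometric series over
lengths and then over phases gives $O(\sqrt{\widehat L\Delta}/\varepsilon)$.

Each phase starts with $K=1$. Every unsuccessful cycle of length $K\ge2$ can thus
be matched with a distinct earlier successful cycle of length $K/2$. There are at
most $644\ell\Delta/\varepsilon^2$ unsuccessful cycles of length $1$. Finally,
the last cycle of a phase has length $1$ or at most twice the length of its
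predecessor. Adding these bounds proves the theorem.
\end{proof}

\section{Application to Two Models}\label{sec:models}
We identify the constants for the two models tested in \cite{WuSun}. No numerical
experiments are reported here.

\subsection{Least squares with the SCAD regularizer}
Let $f(x)=\frac12\|Ax-b\|^2$, where $A\in\mathbb R^{m\times k}$ has unit columns.
Let $g_1-g_2$ be the SCAD penalty with shape parameter $\theta>2$, where $g_1$ is
a multiple of $\|\cdot\|_1$. Then $L=\|A\|^2\ge k/m$ and $\ell=1/(\theta-1)$.
For $x^0=0$ we may take $\Delta=\frac12\|b\|^2$. The weight in
Corollary~\ref{cor:cube} is
\[
 \beta=1-\big((\theta-1)\|A\|^2\big)^{-1/3}.
\]
When $k>m$, the objective is not level-bounded, because the penalty is bounded.
Assumption~\ref{ass} still holds.

\subsection{Graph Ginzburg--Landau model}
Let $f$ be the quadratic formed by the graph Dirichlet energy and the fidelity
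term. Split the double well $\frac1{4\eta}\sum_i(x_i^2-1)^2$ as $g_1-g_2$ with
\[
 g_1(x)=\frac1{4\eta}\sum_i(x_i^4+1),\qquad g_2(x)=\frac1{2\eta}\|x\|^2 .
\]
The proximal subproblem reduces to one scalar cubic equation per vertex.
Assumption~\ref{ass} holds with $\ell=1/\eta$,
$L=\max\{\|\nabla^2f\|,\ell\}$ and $\Delta=E(x^0)$, without truncating the
potential. The weight in Corollary~\ref{cor:cube} is $1-(\eta L)^{-1/3}$.

\section{Conclusion}\label{sec:conclusion}
Constant or capped extrapolation accelerates the proximal DC algorithm by a
factor of order $(L/\ell)^{1/3}$. This factor is exact for nondecreasing weights.
For the cumulative squared gradient, it is exact for all deterministic
first-order methods. Decreasing weights raise the gain for the best iterate to
$(L/\ell)^{1/2}$.

Some cases are not settled. Theorem~\ref{thm:weights} does not cover increasing
weights with restarts, and Theorem~\ref{thm:minimax} does not cover randomized
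methods. Our upper bounds use unit steps and keep $\alpha$ fixed between
restarts. They do not give a rate for the alternating BB rule with line search in
\cite{WuSun}.

\end{document}
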